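# A Short Convergence Proof of Dual Coordinate Descent for Linear SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual coordinate descent is a standard way to train linear support vector machines (SVM). With either the L1 or the L2 loss, its iterates converge to an optimal solution and its objective values converge linearly, even if the Hessian is singular. The usual proofs rest on a bound for the distance to the optimal set. This paper gives a short, self-contained proof that needs no such bound. Its one main step is a Taylor expansion on each face of the box that is visited infinitely often. The proof gives an explicit rate and allows the variables to be reordered at every iteration.

## 1. Introduction

A linear SVM fits a vector $w$ to examples $x_1,\ldots,x_l\in R^n$ with labels $y_i\in\{-1,+1\}$ by minimizing

$$\frac12 w^Tw+C\sum_{i=1}^l\max(1-y_iw^Tx_i,0)^p,$$

where $C>0$. The cases $p=1$ and $p=2$ are known as L1-SVM and L2-SVM. Both have a dual of the form

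$$\min_\alpha\ f(\alpha)=\frac12\alpha^T\bar Q\alpha-e^T\alpha\quad\text{subject to}\quad 0\le\alpha_i\le U,\ \forall i. \tag{1}$$

Here $e$ is the vector of ones and $\bar Q_{ij}=y_iy_jx_i^Tx_j+D_{ij}$. L1-SVM has $D=0$ and $U=C$, while L2-SVM has a diagonal $D$ with $D_{ii}=1/(2C)$, and $U=\infty$. In both cases $\bar Q$ is positive semidefinite. The feasible points with $f(\alpha)\le c$ form a compact set for every $c$, because either the box is bounded or $f(\alpha)\ge\|\alpha\|^2/(4C)-e^T\alpha$. In particular, $f$ is bounded below on the feasible set.

Hsieh et al. (2008) solve (1) by minimizing over one variable at a time. Their main theorem says that the whole sequence of iterates converges to an optimal solution, and that from some iteration on the objective gap shrinks by a fixed factor. The difficult case is L1-SVM, where $\bar Q$ may be singular and the solution need not be unique.

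Several proofs of such results are available. Hsieh et al. (2008) rely on the analysis of Luo and Tseng (1992). Wang and Lin (2014) prove a global error bound and obtain a linear rate from the first iteration. Karimi et al. (2016), Bolte et al. (2017) and Necoara et al. (2019) shorten convergence analyses by working with gradient inequalities or quadratic growth, which must then be verified for the problem at hand. Recently, Gladin and Ibodova (2026) gave a concise analysis of cyclic coordinate descent for (1) based on quadratic growth. They verify this property by describing the optimal set with linear equations and applying the bound of Hoffman (1952).

We show that *the rate can be proved without any information about the optimal set*. We first prove that the objective values approach their own limit geometrically. Convergence of the iterates and optimality of the limit then follow in a few lines. The deepest fact used is that a symmetric matrix can be diagonalized.

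Section 2 contains the entire proof. Section 3 treats permuted orders and a rate valid from the first iteration. Section 4 compares the argument with earlier ones and identifies the ideas it borrows, and Section 5 concludes.

## 2. A Direct Convergence Proof

Algorithm 1 is the method of Hsieh et al. (2008). Their implementation also maintains $w=\sum_iy_i\alpha_ix_i$, which affects the cost of an update but not its result.

---

**Algorithm 1** Dual coordinate descent

- Start from a feasible $\alpha^0$.
- For $k=0,1,\ldots$ (outer iterations)
  - Set $\alpha^{k,1}=\alpha^k$.
  - For $i=1,\ldots,l$, obtain $\alpha^{k,i+1}$ from $\alpha^{k,i}$ by minimizing $f$ over $\alpha_i\in[0,U]$.
  - Set $\alpha^{k+1}=\alpha^{k,l+1}$.

---

Write $d^k=\alpha^{k+1}-\alpha^k$. The case $\bar Q_{ii}=0$ arises only for L1-SVM with $x_i=0$. Then $f$ depends on $\alpha_i$ only through the term $-\alpha_i$, so the first update sets $\alpha_i=C$, and $d_i^k=0$ for all $k\ge1$.

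The projected gradient at a feasible point is

$$\nabla_i^Pf(\alpha)=\begin{cases}\nabla_if(\alpha)&\text{if }0<\alpha_i<U,\\ \min(0,\nabla_if(\alpha))&\text{if }\alpha_i=0,\\ \max(0,\nabla_if(\alpha))&\text{if }\alpha_i=U.\end{cases} \tag{2}$$

For feasible $\alpha$ and $\beta$, convexity and the sign of $\alpha_i-\beta_i$ at each bound give

$$f(\alpha)-f(\beta)\le\nabla f(\alpha)^T(\alpha-\beta)\le\nabla^Pf(\alpha)^T(\alpha-\beta). \tag{3}$$

We use two constants. Choose $L>0$ with $L^2\ge\sum_{i,j}\bar Q_{ij}^2$. Choose $\lambda>0$ no larger than any positive eigenvalue of any of the finitely many principal submatrices $\bar Q_{II}$. Then each nonzero $\bar Q_{ii}$ is at least $\lambda$, and diagonalizing $\bar Q_{II}$ shows that

$$0\le z^T\bar Q_{II}z\le\|\bar Q_{II}z\|^2/\lambda,\quad\forall z. \tag{4}$$

The first lemma records two standard estimates for an outer iteration.

**Lemma 1** *For all $k\ge1$,*

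$$f(\alpha^k)-f(\alpha^{k+1})\ge\frac\lambda2\|d^k\|^2\quad\text{and}\quad\|\nabla^Pf(\alpha^{k+1})\|\le L\|d^k\|. \tag{5}$$

**Proof.** The point $\alpha^{k,i+1}$ is optimal in its $i$th variable, so $\nabla_if(\alpha^{k,i+1})d_i^k\le0$ and $\nabla_i^Pf(\alpha^{k,i+1})=0$. Expanding $f$ at this point gives

$$f(\alpha^{k,i})-f(\alpha^{k,i+1})=-\nabla_if(\alpha^{k,i+1})d_i^k+\frac12\bar Q_{ii}(d_i^k)^2\ge\frac\lambda2(d_i^k)^2.$$

The remaining updates of the outer iteration leave $\alpha_i$ fixed, so the same case of (2) applies at $\alpha^{k,i+1}$ and at $\alpha^{k+1}$. They change $\nabla_if$ by $\sum_{j>i}\bar Q_{ij}d_j^k$, and so change $\nabla_i^Pf$ by no more than this in absolute value. By the Cauchy–Schwarz inequality,

$$|\nabla_i^Pf(\alpha^{k+1})|^2\le\|d^k\|^2\sum\nolimits_j\bar Q_{ij}^2.$$

Summing the two displays over $i$ gives (5). ∎

The second lemma takes the place of the error bound.

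**Lemma 2** *Let $\{\beta^k\}$ be feasible points with $\nabla^Pf(\beta^k)\to0$ and $f(\beta^k)\to v\in R$. Then for all large $k$,*

$$f(\beta^k)-v\le\frac1{2\lambda}\|\nabla^Pf(\beta^k)\|^2. \tag{6}$$

**Proof.** Sort the indices $k$ into at most $3^l$ classes, according to whether each component of $\beta^k$ is $0$, is $U$, or lies strictly between. Every large $k$ belongs to an infinite class, so it suffices to prove (6) for all $k$ in an infinite class $K$.

Let $I$ be the set of components lying strictly between the bounds in this class. Let $S$ be the affine set on which the other components keep their bound values and those in $I$ range over all real numbers. For $k\in K$, we have $\beta^k\in S$, and $\nabla_If(\beta^k)$ is a subvector of $\nabla^Pf(\beta^k)$, so it tends to zero. The image of $S$ under the affine map $\nabla_If$ is an affine set, hence closed. Therefore some $\gamma\in S$, not necessarily feasible, has $\nabla_If(\gamma)=0$. (If $I$ is empty, $\gamma$ is the only point of $S$.)

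For $k\in K$, put $z=(\beta^k-\gamma)_I$, so that $\nabla_If(\beta^k)=\bar Q_{II}z$. Expanding $f$ at $\gamma$ and using (4),

$$0\le f(\beta^k)-f(\gamma)=\frac12z^T\bar Q_{II}z\le\frac1{2\lambda}\|\nabla^Pf(\beta^k)\|^2. \tag{7}$$

Letting $k\to\infty$ in $K$ shows that $f(\gamma)=v$, so (7) gives (6). ∎

We can now prove Theorem 1 of Hsieh et al. (2008), with an explicit value of $\mu$.

**Theorem 1** *For both L1-SVM and L2-SVM, and from any feasible $\alpha^0$, the iterates $\{\alpha^{k,i}\}$ of Algorithm 1 converge to an optimal solution $\alpha^*$ of (1). With $\mu=L^2/(L^2+\lambda^2)\in(0,1)$, there is a $k_0$ such that*

$$f(\alpha^{k+1})-f(\alpha^*)\le\mu\,\big(f(\alpha^k)-f(\alpha^*)\big),\quad\forall k\ge k_0. \tag{8}$$

**Proof.** The values $f(\alpha^k)$ are nonincreasing and bounded below, so they have a limit $v$. Put $\delta_k=f(\alpha^k)-v\ge0$. By (5), $d^k\to0$ and hence $\nabla^Pf(\alpha^k)\to0$. Lemma 2 and (5) then give, for all large $k$,

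$$\delta_{k+1}\le\frac1{2\lambda}\|\nabla^Pf(\alpha^{k+1})\|^2\le\frac{L^2}{2\lambda}\|d^k\|^2\le\frac{L^2}{\lambda^2}(\delta_k-\delta_{k+1}). \tag{9}$$

This rearranges to $\delta_{k+1}\le\mu\delta_k$.

By (5), $\|d^k\|\le\sqrt{2\delta_k/\lambda}$ for $k\ge1$, so $\sum_k\|d^k\|<\infty$. Thus $\alpha^k$ converges to a feasible $\alpha^*$ with $f(\alpha^*)=v$, and (8) holds. The inner iterates have the same limit because $\|\alpha^{k,i}-\alpha^k\|\le\|d^k\|$. Finally, taking $\alpha=\alpha^k$ in (3) and letting $k\to\infty$ gives $f(\alpha^*)\le f(\beta)$ for every feasible $\beta$. ∎

By (8), the objective gap falls below $\epsilon$ within $k_0+O(\log(1/\epsilon))$ outer iterations. The proof never has to show that the iterates settle on one face of the box. Every face that they visit infinitely often has the same minimum value $v$ on its affine hull, so moving between such faces does no harm.

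## 3. Extensions

Theorem 1 does not depend on this section, which recovers two known strengthenings from the same lemmas.

### 3.1. Arbitrary Orders of Sub-problems

Hsieh et al. (2008, Section 3.1) also allow a new permutation of the variables at each outer iteration. In the proof of Lemma 1, read $\alpha^{k,i}$ and $\alpha^{k,i+1}$ as the points just before and just after the update of variable $i$, and read "$j>i$" as "$j$ is updated after $i$." Nothing else changes. Hence Theorem 1 holds with the same $\mu$ for every sequence of permutations, random or not.

### 3.2. A Rate from the First Iteration

Wang and Lin (2014) show that $k_0$ can be removed if the factor is chosen suitably. This also follows from Lemma 2, since that lemma applies to any sequence.

**Theorem 2** *Let $f^*$ be the optimal value of (1), and let $c\ge f^*$. There is a $\mu_c\in(0,1)$ such that, for every feasible $\alpha^0$ with $f(\alpha^0)\le c$ and every sequence of permutations,*

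$$f(\alpha^{k+1})-f^*\le\mu_c\,\big(f(\alpha^k)-f^*\big),\quad\forall k\ge0.$$

**Proof.** Decrease $\lambda$ if necessary so that $\lambda\le2/C$. Then (5) also holds for $k=0$. Indeed, an update with $\bar Q_{ii}=0$ has $0\le d_i^0\le C$ and lowers $f$ by $d_i^0\ge(d_i^0)^2/C$.

We claim that for some $\kappa>0$, every feasible $\beta$ with $f(\beta)\le c$ satisfies

$$f(\beta)-f^*\le\kappa\|\nabla^Pf(\beta)\|^2.$$

If not, there are feasible points $\beta^k$ with

$$c-f^*\ge f(\beta^k)-f^*>k\|\nabla^Pf(\beta^k)\|^2.$$

Then $\nabla^Pf(\beta^k)\to0$. The sequence $\{\beta^k\}$ is bounded, so applying (3) to $\beta^k$ and an optimal solution gives $f(\beta^k)\to f^*$. For large $k$, the strict inequality above contradicts Lemma 2.

Using $\kappa$ in place of $1/(2\lambda)$ in the first step of (9) gives the result with $\mu_c=2\kappa L^2/(2\kappa L^2+\lambda)$. ∎

The explicit $\mu$ of Theorem 1 cannot serve as $\mu_c$ in general. Gladin and Ibodova (2026, Theorem 4) consider L1-SVM with $C=1$, $\bar Q=(1,r)^T(1,r)$ and $4/5\le r<1$. They show that the worst-case factor for one outer iteration tends to $1$ as $r\to1$. For the same problems, $L=2$ and $\lambda=16/25$ give $\mu<0.91$ in (8).

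## 4. Relations with Other Proofs

### 4.1. Error Bounds and Quadratic Growth

Estimates like those of Lemma 1 are common to this literature and are not new here. See Luo and Tseng (1993), Attouch et al. (2013), and Appendix A of Gladin and Ibodova (2026). The proofs differ in how they pass from a small step to a small objective gap.

The shortest earlier route that we know is through quadratic growth, as in Gladin and Ibodova (2026). It has four stages:

1. Show that all optimal solutions have the same gradient, and describe the optimal set by linear equations and bounds.
2. Invoke Hoffman's theorem, which bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints.
3. Bound this violation in terms of the objective gap, to conclude that the gap grows quadratically with the distance to the optimal set.
4. Compare each iterate with its nearest optimal solution, to bound the gap by the squared step length.

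Wang and Lin (2014) use the first two stages as well, and then bound the distance by a projected-gradient residual. In either case a self-contained account must also prove Hoffman's theorem.

Lemma 2 replaces all four stages; Table 1 summarizes the difference. Like the usual proofs of Hoffman's theorem, it uses the finiteness of the number of active sets. However, it never has to produce a nearby feasible or optimal point. The point $\gamma$ only solves linear *equations*, and a limit identifies its objective value. No projection onto a polyhedron, multiplier or cone argument is needed.

*Table 1.* Ingredients of three proofs of a linear rate for (1).

| Ingredient | Wang & Lin | Gladin & Ibodova | Section 2 |
|---|---|---|---|
| Estimates for one outer iteration | yes | yes | yes |
| Linear description of the optimal set | yes | yes | no |
| Hoffman's theorem | yes | yes | no |
| Bound on the distance to the optimal set | yes | yes | no |
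| Expansion on recurring faces (Lemma 2) | no | no | yes |

The longer analyses do give something that ours does not. They express the factor for the first iteration in terms of geometric constants, whereas our $k_0$ and $\mu_c$ are not explicit.

### 4.2. Gradient Inequalities and Active Sets

Inequality (6) is of the type introduced by Polyak (1963) and Łojasiewicz (1963), and (4) is its familiar form for an unconstrained quadratic. Deducing convergence from such an inequality by summing the step lengths is also classical; see Attouch et al. (2013).

For quadratics on polyhedra, inequalities of this type are known. Forti et al. (2006) use them to study continuous-time dynamics for quadratic programs, and Bolte et al. (2017) and Li and Pong (2018) derive them from error bounds. Proving a gradient inequality piece by piece also has precedents, including the stratification argument of Bolte et al. (2007) and the rule of Li and Pong (2018) for a minimum of finitely many functions. The closest technique that we know is that of Chen et al. (2026). They treat piecewise linear-quadratic functions on a sphere by restricting to the affine hulls of the cells around a given point.

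We therefore claim neither the type of inequality nor the division into faces as new. Our contribution is the short proof obtained by stating the inequality along a sequence and relative to its limiting *value*. This form needs no reference point or neighborhood, and it applies before the iterates are known to converge.

Another approach first shows that the active set is identified after finitely many iterations, and then studies the iteration on that face (Klopfenstein et al., 2020). It assumes nondegeneracy and restricted injectivity, so it does not give Theorem 1 for all data.

## 5. Discussion and Conclusions

Apart from the treatment of zero diagonal entries, Section 2 uses only that $f$ is a convex quadratic bounded below on a box. The proof therefore applies to any such quadratic whose Hessian has a positive diagonal, even if its optimal set is unbounded. This includes the Gauss–Seidel case of the convergence theorem of Luo and Tseng (1991) for symmetric positive semidefinite linear complementarity problems. The proof does rely on the gradient being affine, so it does not cover the nonquadratic objectives of Luo and Tseng (1992).

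For linear SVM, the full theorem of Hsieh et al. (2008) thus follows from two routine estimates and one Taylor expansion, with no appeal to error-bound theory.
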